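\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\tht}{\theta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cLham}{\mathcal{L}_{\rm ham}}
\newcommand{\cLNH}{\mathcal{L}_{\rm NH}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

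\begin{document}

\title{The mini-batching bias of Adaptive Langevin dynamics\\ as a product of two approximation errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Langevin dynamics compensates for mini-batching noise by learning a friction in a finite dimensional space of matrix valued functions. Sekkat and Stoltz showed that the posterior distribution is preserved when the covariance of the noise lies in this space. Otherwise, assuming ergodicity and a resolvent bound, they estimated the bias by the $L^2$ distance from the covariance to the space. We prove these two assumptions for a class of spaces containing constant matrices and Fourier bases, when the covariance is close enough to the space. We then compute the leading term of the bias for slowly adapting frictions. It is the Green--Kubo scalar product of two projection errors, one for the covariance and one for a matrix field determined by the observable. On a $d$-dimensional torus, with $K$ friction variables, a covariance in~$H^s$ and an observable in~$H^{s'}$, this improves the rate of the leading term from~$K^{-s/d}$ to~$K^{-(s+s'+1)/d}$, and no basis achieves a better rate. For discontinuous bases, the same leading term is obtained for averages over long finite times.
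\end{abstract}

\section{Introduction}

Langevin-type dynamics are a standard way of sampling a posterior distribution $\pi(d\tht) \propto \rme^{-V(\tht)}\,d\tht$. For large data sets, $\nabla V$ is replaced at each time step by an unbiased estimator computed from $n$ data points~\cite{WT}. As in~\cite{SS}, we write the covariance of this estimator as~$\varepsilon(n)\Sigma(\tht)$, with $\varepsilon(n)$ an explicit scalar. For kinetic Langevin dynamics with friction~$\gamma$ and time step~$\Delta t$, the dominant effect of mini-batching is to change the diffusion matrix of the momenta from~$\gamma\Id$ to
\begin{equation}
\label{eq:A}
A(\tht) = \gamma \Id + \frac{\delta}{2}\Sigma(\tht), \qquad \delta = \varepsilon(n)\Delta t.
\end{equation}
This creates a bias of order~$\delta$, which is well understood when the friction is fixed. Its leading coefficient is given in~\cite{VZT} for overdamped dynamics and in~\cite{LYZ,YZ} for kinetic ones, and Wasserstein bounds are proved in~\cite{PW}. The bias can be reduced by estimating~$\Sigma$ along the trajectory~\cite{SZLS,MW}. Second order accuracy was recently established for such a method, for batches of at least two points~\cite{YWLK}.

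Adaptive Langevin dynamics (AdL)~\cite{JL,Ding} requires no estimate of~$\Sigma$, since its friction is tuned by a feedback on the momenta. Sekkat and Stoltz~\cite{SS} introduced an extension (eAdL) in which the friction evolves in a finite dimensional space~$\sS$ of matrix valued functions of~$\tht$. Their Theorem~1 states that, if $A \in \sS$, there is an invariant probability measure with marginal~$\pi$. For a general covariance, their main estimate bounds the bias by a multiple of
\begin{equation}
\label{eq:old}
\delta \dist(\Sigma,\sS), \qquad \dist(\Sigma,\sS) = \min_{S \in \sS} \|\Sigma - S\|_{L^2(\pi)}.
\end{equation}
This estimate concerns observables in the range of the generator. It is conditional on the existence and uniqueness of invariant measures and on a resolvent bound. For a constant covariance and a scalar friction, these properties are known~\cite{Herzog,LSS,BFLS,BLW}, and diagonal frictions are considered at low temperature in~\cite{Delande}. We know of no published proof for full friction matrices, for frictions depending on~$\tht$, or for $A \notin \sS$.

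Our main result replaces the upper bound~\eqref{eq:old} by a formula. Let~$\eta$ be the time scale of the feedback, and suppose that~$\Id \in \sS$. For $\delta^{-1} \leq \eta \leq c\delta^{-2}$, the bias of any observable~$\phi \in L^2(\pi)$ is
\begin{equation}
\label{eq:new}
\frac{\delta}{2} \left\langle \Sigma - P_\gamma \Sigma,\ \nabla^2 U_\phi - P_\gamma \nabla^2 U_\phi \right\rangle_\gamma + \mathcal{O}(\delta^2).
\end{equation}
Here $U_\phi$ solves $-\Delta U_\phi + \nabla V \cdot \nabla U_\phi = \phi - \pi(\phi)$, the scalar product $\langle \cdot,\cdot\rangle_\gamma$ is a Green--Kubo integral for Langevin dynamics, and $P_\gamma$ is the corresponding orthogonal projector onto~$\sS$. This goes beyond~\eqref{eq:old} in three ways.
\begin{itemize}
\item Ergodicity and resolvent bounds are proved rather than assumed. They hold when~$\sS$ consists of periodic functions of finite type, which covers scalar, diagonal and full matrix AdL, as well as Fourier bases (Proposition~\ref{prop:hypo} and Theorem~\ref{th:main}).
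\item The error on~$\Sigma$ is multiplied by a second projection error, attached to the observable. The first order bias vanishes as soon as either of them does.
\item Both errors are measured in a norm weaker than that of~$L^2(\pi)$. On a torus each gains half a derivative, and we determine the optimal decay of the leading term with the dimension of~$\sS$ (Theorem~\ref{th:rate}). For piecewise constant frictions, this term is of third order in the mesh size, whereas~\eqref{eq:old} is of first order.
\end{itemize}
All results are for the continuous dynamics with diffusion matrix~$A$; we do not analyze the time discretization. For discontinuous bases we do not prove that an invariant measure exists, and obtain the leading term of~\eqref{eq:new} for finite time averages instead (Theorem~\ref{th:rough}).

The longtime analysis uses the hypocoercive method of~\cite{Herau,DMS}, applied to scalar AdL in~\cite{LSS} and to nonequilibrium perturbations in~\cite{IOS}. For eAdL, the macroscopic operator of this method is no longer elliptic, and we rely on the estimates of Rothschild and Stein~\cite{RS} to control it. The product structure in~\eqref{eq:new} has the same origin as the superconvergence of linear functionals in Galerkin methods~\cite{BR}.

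Section~\ref{sec:Langevin} introduces the Green--Kubo scalar product. The bias of eAdL is computed in Section~\ref{sec:eAdL}, and its dependence on the basis is studied in Section~\ref{sec:basis}. Open questions are listed in Section~\ref{sec:discussion}, and the technical proofs are given in Appendix~\ref{app}.

\section{Langevin dynamics with a position dependent friction}
\label{sec:Langevin}

The bias of eAdL will be expressed through the Langevin dynamics one would use if~$A$ were known. We fix the setting in Section~\ref{sec:setting}, and construct in Section~\ref{sec:GK} the scalar product associated with this dynamics.

\subsection{Assumptions and notation}
\label{sec:setting}

The parameter space~$\Theta$ is either~$\R^d$ or the torus $\T^d = (\R/2\pi\mathbb{Z})^d$. Matrices carry the Frobenius product, denoted by a colon. We do not require~$A$ to have the form~\eqref{eq:A} unless this is stated.

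\begin{assumption}
\label{ass:A}
The function~$V$ is smooth with a bounded Hessian, and~$\pi$ satisfies a Poincar\'e inequality. The function~$A$ is smooth, takes values in symmetric matrices, and satisfies $\gamma \Id \leq A \leq \Lambda \Id$ and $|\nabla A| \leq \Lambda$ for some $\gamma,\Lambda>0$.
\end{assumption}

This assumption is in force throughout. It holds for instance for Bayesian logistic regression with a Gaussian prior. In this section, $c$ and~$C$ are positive constants depending only on $V,\gamma,\Lambda$.

Let~$\tau$ and~$\rho$ be the standard Gaussian measures for the momentum $p \in \R^d$ and for a variable $y \in \R^K$, which will be a rescaled friction. We set $\mu = \pi \otimes \tau$ and $\nu = \mu \otimes \rho$. The norm~$\|\cdot\|$, the scalar product~$\langle\cdot,\cdot\rangle$ and all adjoints are those of~$L^2(\nu)$, also for functions of fewer variables. We write $\pi(f)$, $\mu(f)$ and~$\rho(f)$ for partial averages, and~$\Pi f$ for the average in~$p$. The space~$\cV$ is defined by the norm $\|f\|_\cV^2 = \|f\|^2 + \|\nabla_p f\|^2$. Its dual~$\cV'$ is a space of distributions, to which partial averages in~$(\tht,p)$ extend by duality.

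For a field~$M(\tht)$ of symmetric matrices, define
\[
Q_M = M : (pp^T - \Id) = \nabla_p^*(Mp), \qquad J_M = (Mp)\cdot \nabla_p,
\]
so that $J_M^* f = \nabla_p^*(Mpf) = Q_M f - J_M f$. Let $\omega = (1+|\nabla V|^2)^{1/2}$. Integrating by parts in $\int |p|^2f^2\,d\nu$ and $\int |\nabla V|^2 f^2 \, d\nu$ gives the classical bounds
\begin{equation}
\label{eq:weights}
\big\| |p| f \big\| \leq C \|f\|_\cV, \qquad \|\omega f\| \leq C \left( \|f\| + \|\nabla_\tht f\| \right).
\end{equation}
The first one implies
\begin{equation}
\label{eq:J}
\|J_M f\|_{\cV'} + \|J_M^* f\|_{\cV'} + \|Q_M f\|_{\cV'} \leq C \|M\|_\infty \|f\|_\cV .
\end{equation}

\subsection{The Green--Kubo scalar product}
\label{sec:GK}

The Langevin dynamics
\begin{equation}
\label{eq:Langevin}
d\tht_t = p_t\,dt, \qquad dp_t = -\nabla V(\tht_t)\,dt - A(\tht_t)p_t\,dt + \sqrt{2}A(\tht_t)^{1/2}\,dW_t
\end{equation}
preserves~$\mu$. Its generator is $\cL_A = \cLham - \nabla_p^* A \nabla_p$, where $\cLham = p\cdot\nabla_\tht - \nabla V\cdot\nabla_p$ is antisymmetric. Hypocoercivity of such dynamics is known, see for instance~\cite{Blassel}. The version below is proved in Appendix~\ref{app:hypo}.

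\begin{lemma}
\label{lem:Langevin}
The semigroup $\rme^{t\cL_A^*}$ decays exponentially on the functions of~$L^2(\mu)$ with average~$0$. If $f \in L^2(\mu)$ and the distribution $g = \cL_A^* f$ belongs to~$\cV'$, then $\mu(g) = 0$ and $\|f - \mu(f)\|_\cV \leq C\|g\|_{\cV'}$.
\end{lemma}

For symmetric matrix fields $M,M' \in L^2(\pi)$, let $\psi_M = (-\cL_A^*)^{-1}Q_M$, normalized to have average~0, and
\[
\langle M,M'\rangle_A = \langle \psi_M, Q_{M'} \rangle = \int_0^{+\infty} \E_\mu\left[ Q_M(\tht_0,p_0)\, Q_{M'}(\tht_t,p_t) \right] dt .
\]
We write~$\|\cdot\|_A$ for the associated norm, and use the subscript~$\gamma$ when $A = \gamma\Id$. An observable $\phi \in L^2(\pi)$ determines a matrix field~$G_\phi$ through
\begin{equation}
\label{eq:Poisson}
\nabla_\tht^* A^{-1}\nabla_\tht u_\phi = \phi - \pi(\phi), \qquad v_\phi = A^{-1}\nabla u_\phi, \qquad G_\phi = \frac12\left(\nabla v_\phi + \nabla v_\phi^T\right).
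\end{equation}
When $A = \gamma \Id$, this is the field $\nabla^2 U_\phi$ of~\eqref{eq:new}.

\begin{lemma}
\label{lem:GK}
The form $\langle\cdot,\cdot\rangle_A$ is a scalar product, and
\begin{equation}
\label{eq:GK_bounds}
c\|M\|_{H^{-1}(\pi)} \leq \|M\|_A \leq \gamma^{-1/2}\|M\|, \qquad \|\psi_M\|_\cV \leq C\|M\|_A ,
\end{equation}
where $H^{-1}(\pi)$ is the dual of~$H^1(\pi)$. For any $\phi \in L^2(\pi)$, it holds $\|v_\phi\|_{H^1(\pi)} \leq C\|\phi\|$ and
\begin{equation}
\label{eq:duality}
\langle \phi,\psi_M\rangle = \langle M, G_\phi\rangle_A .
\end{equation}
\end{lemma}

The left hand side of~\eqref{eq:duality} is the linear response of the average of~$\phi$ to a mismatch~$M$ between diffusion and friction. The identity shows that the mismatch and the observable play symmetric roles.

\begin{proof}
The reflection $p \mapsto -p$ exchanges~$\cL_A$ and~$\cL_A^*$ and leaves~$Q_M$ unchanged, so the form is symmetric. Moreover,
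\[
\langle M,M\rangle_A = \|A^{1/2}\nabla_p\psi_M\|^2 = \langle Mp,\nabla_p\psi_M\rangle \leq \gamma^{-1/2}\|M\|\,\|A^{1/2}\nabla_p\psi_M\|.
\]
This gives nonnegativity, the upper bound on~$\|M\|_A$, and $\|\nabla_p \psi_M\| \leq \gamma^{-1/2}\|M\|_A$.

For $u \in C_c^\infty(\Theta)$ and $v = A^{-1}\nabla u$, the relation $[\partial_{\tht_j},\partial_{\tht_i}^*] = \partial_{ij}^2V$ and the lower bound $\Tr[(A^{-1}\nabla^2u)^2] \geq \Lambda^{-2}|\nabla^2u|^2$ give
\[
\|\nabla_\tht^* v\|^2 = \sum_{i,j}\langle \partial_i v_j,\partial_j v_i\rangle + \langle \nabla^2V v,v\rangle \geq c\|\nabla^2u\|^2 - C\|\nabla u\|^2 .
\]
Also $\|\nabla u\| \leq C\|\nabla_\tht^*v\|$ by the Poincar\'e inequality. Since $C_c^\infty(\Theta)$ is a core for $\nabla_\tht^*A^{-1}\nabla_\tht$, we obtain $\|v_\phi\|_{H^1(\pi)} \leq C\|\phi\|$. A direct computation shows that
\begin{equation}
\label{eq:virial}
\cL_A(u_\phi + v_\phi\cdot p) = Q_{G_\phi} - \phi + \pi(\phi).
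\end{equation}
The function $u_\phi + v_\phi\cdot p$ is orthogonal to~$Q_M$, so the scalar product of~\eqref{eq:virial} with~$\psi_M$ gives~\eqref{eq:duality}. In particular $\|\Pi\psi_M\| \leq C\|M\|_A$. The Gaussian Poincar\'e inequality $\|(1-\Pi)f\| \leq \|\nabla_pf\|$ then yields the bound on~$\|\psi_M\|_\cV$.

Finally, for a symmetric matrix field $\Phi \in C_c^\infty(\Theta)$, by~\eqref{eq:weights},
\[
2\langle M,\Phi\rangle = \langle Q_M,Q_\Phi\rangle = -\langle \psi_M,\cL_AQ_\Phi\rangle \leq C\|M\|_A\|\Phi\|_{H^1(\pi)}.
\]
This is the lower bound in~\eqref{eq:GK_bounds}, which implies that the form is definite.
\end{proof}

\section{Extended Adaptive Langevin dynamics}
\label{sec:eAdL}

The dynamics is described in Section~\ref{sec:presentation} and its longtime behavior in Section~\ref{sec:longtime}. Section~\ref{sec:bias} contains the main theorem, and Section~\ref{sec:rough} treats bases without any regularity.

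\subsection{Formulation of the dynamics}
\label{sec:presentation}

\begin{assumption}
\label{ass:B}
The space~$\sS$ is spanned by bounded measurable fields of symmetric matrices $B_1,\dots,B_K$, which are linearly independent in~$L^2(\pi)$. The parameter~$\eta$ satisfies $\eta \geq \eta_0$ for some fixed $\eta_0>0$.
\end{assumption}

Under this assumption, which holds from now on, eAdL reads
\begin{equation}
\label{eq:eAdL}
\left\{\begin{aligned}
d\tht_t &= p_t\,dt,\\
dp_t &= -\nabla V(\tht_t)\,dt - \sum_{a=1}^K \xi_{a,t}B_a(\tht_t)p_t\,dt + \sqrt2 A(\tht_t)^{1/2}\,dW_t,\\
d\xi_{a,t} &= \frac1\eta B_a(\tht_t):(p_tp_t^T - \Id)\,dt, \qquad 1 \leq a \leq K.
\end{aligned}\right.
\end{equation}
It has a global weak solution, unique in law (see Appendix~\ref{app:semigroup}). Scalar AdL corresponds to $K=1$ and $B_1 = \Id$. The dynamics of~\cite[Section~4]{SS}, with scalar basis functions~$\varphi_k$, time scales~$\eta_k$ and a symmetric initial friction, corresponds to the fields $(\eta/\eta_k)^{1/2}\varphi_kE$, where~$E$ runs through an orthonormal basis of symmetric matrices. In the rest of Section~\ref{sec:eAdL}, the constants $c,C$ may also depend on the basis and on~$\eta_0$, but not on~$\eta$.

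Let~$P_A$ be the orthogonal projector onto~$\sS$ for $\langle\cdot,\cdot\rangle_A$, and set
\[
P_AA = \sum_{a=1}^K \xi_a^\star B_a, \qquad R = A - P_AA, \qquad r = \|R\|_\infty .
\]
Since~$\sS$ has finite dimension, \eqref{eq:GK_bounds} implies $\|S\|_\infty \leq C\|S\|_A$ for $S\in\sS$. Therefore
\begin{equation}
\label{eq:R}
\|P_AM\|_\infty \leq C\|M\|, \qquad r \leq C\min_{S\in\sS}\|A-S\|_\infty, \qquad \|R\|_A \leq \gamma^{-1/2}\dist(A,\sS).
\end{equation}
We use the variable $y = (\xi - \xi^\star)/\kappa$ with $\kappa = \eta^{-1/2}$, and abbreviate $Q_a = Q_{B_a}$ and $J_a = J_{B_a}$. The generator of~\eqref{eq:eAdL} becomes
\begin{equation}
\label{eq:generator}
\cL = \cL_A + \kappa\cLNH + J_R, \qquad \cLNH = \sum_{a=1}^K \left(Q_a\partial_{y_a} - y_aJ_a\right) = -\cLNH^* .
\end{equation}
In particular $\cL^*\mathbf{1} = Q_R$. For $R=0$, this is the computation behind~\cite[Theorem~1]{SS}.

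\subsection{Longtime behavior}
\label{sec:longtime}

We say that~$\sS$ is of \emph{finite type} if its elements are smooth and no nonzero element vanishes to infinite order at a point. We say that it is \emph{periodic} if $\Theta = \T^d$, or if $\Theta = \R^d$ and its elements are invariant under a common lattice of rank~$d$. Any space of constant matrices, or more generally of real analytic periodic fields, has both properties.

\begin{lemma}
\label{lem:semigroup}
Suppose that~$\sS$ is of finite type and $r \leq c$. Then~\eqref{eq:eAdL} has transition densities. The operators~$\cL$ and~$\cL^*$, with their maximal domains in~$L^2(\nu)$, are adjoint to each other, admit~$C_c^\infty$ as a core and generate strongly continuous semigroups. An initial law~$h_0\nu$ with $h_0 \in L^2(\nu)$ evolves into $(\rme^{t\cL^*}h_0)\nu$. For~$f$ in the domain of~$\cL^*$,
\begin{equation}
\label{eq:energy}
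\langle f,\cL^*f\rangle = -\|A^{1/2}\nabla_pf\|^2 + \langle Rpf,\nabla_pf\rangle \leq -\frac\gamma2\|\nabla_pf\|^2 + Cr^2\|f\|^2 .
\end{equation}
The constants $c,C$ here depend only on~$d$ and~$\gamma$.
\end{lemma}

\begin{proposition}
\label{prop:hypo}
Suppose that~$\sS$ is periodic and of finite type. There are $c,C>0$ such that, if $\eta r^2 \leq c$, the following holds for all $f \in L^2(\nu)$ with average~$0$.
\begin{enumerate}[(i)]
\item For all $t \geq 0$, $\|\rme^{t\cL^*}f\| \leq C\rme^{-ct/\eta}\|f\|$.
\item If the distribution $g = \cL^*f$ belongs to~$\cV'$ and $\mu(g) = 0$ for almost every~$y$, then
\[
\|f - \mu(f)\|_\cV + \kappa\|f\| \leq C\|g\|_{\cV'} .
\]
\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app}, and both remain true when the term~$J_R$ is removed from~\eqref{eq:generator}. Item~(i) bounds the resolvent by~$C\eta$. Item~(ii) reduces this bound to~$C\sqrt\eta$ for sources whose average in~$(\tht,p)$ vanishes, and this is what allows us to take~$\eta$ large.

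\subsection{Bias on the invariant probability measure}
\label{sec:bias}

\begin{theorem}
\label{th:main}
Suppose that Assumptions~\ref{ass:A} and~\ref{ass:B} hold and that~$\sS$ is periodic and of finite type. There are $c,C>0$ such that the following holds when $\eta r^2 \leq c$.
\begin{enumerate}[(i)]
\item The dynamics~\eqref{eq:eAdL} has a unique invariant probability measure~$h\nu$, and $\|h-1\|_\cV \leq C\|R\|_A$. From any initial condition, time averages of bounded measurable functions converge almost surely to averages with respect to~$h\nu$.
\item For any $\phi \in L^2(\pi)$, the bias $\mathcal{B}(\phi) = \int \phi\, h\,d\nu - \pi(\phi)$ satisfies
\begin{equation}
\label{eq:main}
\Big| \mathcal{B}(\phi) - \big\langle A - P_AA,\ G_\phi - P_AG_\phi \big\rangle_A \Big| \leq C\left(r + \frac1\eta\right)\|R\|_A\|\phi\| .
\end{equation}
The stationary mean of the friction $\sum_a \xi_aB_a$ differs from~$P_AA$ by at most $C(r+\eta^{-1})\|R\|_A$ in supremum norm.
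\item For any $\phi \in L^2(\pi)$,
\begin{equation}
\label{eq:explicit}
|\mathcal{B}(\phi)| \leq \frac{1+Cr}{\gamma}\dist(A,\sS)\left( \dist(G_\phi,\sS)^2 + \frac1\eta\sum_{a=1}^K\|B_av_\phi\|^2 + \|Rv_\phi\|^2 \right)^{1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

By~\eqref{eq:R}, item~(i) already gives the estimate~\eqref{eq:old}, for all square integrable observables and with a weaker norm on the right hand side. Item~(ii) shows that a slow feedback computes a Galerkin approximation of~$A$ for the Green--Kubo scalar product. In item~(iii), the leading constant is~$1/\gamma$ whatever the basis and the dimension, and the role of~$\eta$ is explicit. The smallness condition involves only the part of the noise that~$\sS$ fails to capture, so~$\delta$ itself need not be small.

The proof uses the equations satisfied by the first moments in~$y$. We include a source term, needed in Section~\ref{sec:rough}.

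\begin{lemma}
\label{lem:moments}
Suppose that $r \leq c$. Let $f \in \cV$ have average~$0$ and satisfy $\cL^*(1+f) = q \in L^2(\nu)$. Set $Z = \kappa\sum_a\langle y_a,f\rangle B_a$. Then
\[
\|\rho(f) - \psi_R\|_\cV + \|Z\|_\infty \leq C\left( r\|R\|_A + \kappa(\kappa+r)\|f\|_\cV + \kappa^{-1}\|q\| \right).
\]
The constants depend on the basis only through~$K$, an upper bound on the norms $\|B_a\|_\infty$, and a lower bound on the Gram matrix $(\langle B_a,B_b\rangle_A)_{a,b}$.
\end{lemma}

\begin{proof}
The functions $\bar f = \rho(f)$, $f_a = \rho(y_af)$ and $f_{ab} = \rho(y_ay_bf)$ have norms in~$\cV$ bounded by~$C\|f\|_\cV$. We write $\cLNH^* = \sum_b (Q_b\partial_{y_b}^* - y_bJ_b^*)$ and integrate the equation $\cL^*f = q - Q_R$ in~$y$ against~$1$ and~$y_a$. This is justified by a cutoff, the coefficients being polynomial in~$y$. We obtain
\begin{align}
\cL_A^*\bar f &= \rho(q) - Q_R + \kappa\sum_b J_b^*f_b - J_R^*\bar f, \label{eq:m0}\\
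\cL_A^*f_a &= \rho(y_aq) - \kappa Q_a\bar f + \kappa\sum_b J_b^*f_{ab} - J_R^*f_a. \label{eq:m1}
\end{align}
Apply Lemma~\ref{lem:Langevin} to~\eqref{eq:m1}, using~\eqref{eq:J}. The right hand side has average~0, as do the terms involving~$J_b^*$ and~$J_R^*$. Hence
\begin{equation}
\label{eq:m1_consequence}
|\langle Q_a,\bar f\rangle| \leq \kappa^{-1}\|q\|, \qquad \|f_a - \mu(f_a)\|_\cV \leq C\big(\|q\| + (\kappa+r)\|f\|_\cV\big).
\end{equation}
Since $\kappa\sum_bJ_b^*\mu(f_b) = Q_Z$, equation~\eqref{eq:m0} shows that $e = \bar f - \psi_R + \psi_Z$ solves
\[
\cL_A^*e = \rho(q) + \kappa\sum_bJ_b^*\big(f_b - \mu(f_b)\big) - J_R^*\bar f .
\]
The function~$e$ has average~0, so Lemma~\ref{lem:Langevin} gives
\[
\|e\|_\cV \leq C\left(\|q\| + \kappa(\kappa+r)\|f\|_\cV + r\|\bar f\|_\cV\right).
\]
By the definition of~$R$, we have $\langle\psi_R,Q_a\rangle = \langle R,B_a\rangle_A = 0$. Therefore $\langle Z,B_a\rangle_A = \langle Q_a,e\rangle - \langle Q_a,\bar f\rangle$, and $\|Z\|_\infty \leq C(\|e\| + \kappa^{-1}\|q\|)$ by~\eqref{eq:m1_consequence}. As $\bar f - \psi_R = e - \psi_Z$, this proves the claimed bound with $r\|\bar f\|_\cV$ in place of~$r\|R\|_A$. We conclude by writing $\|\bar f\|_\cV \leq \|\bar f - \psi_R\|_\cV + C\|R\|_A$ and absorbing the first term, which is possible for~$r$ small.
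\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) By Proposition~\ref{prop:hypo}(i), the equation $\cL^*f = -Q_R$ has a solution with average~0, and $h = 1+f$ is the limit of $\rme^{t\cL^*}\mathbf{1}$. Thus~$h\nu$ is an invariant probability measure.

Any invariant probability measure has a density, by Lemma~\ref{lem:semigroup}. Let~$\Omega$ be the set where this density is positive. For each $t>0$, the process started from almost any point of~$\Omega$ is in~$\Omega$ at time~$t$ almost surely. By the Girsanov theorem, the same holds for the process with generator $\cL - J_R$. That process preserves~$\nu$ and is mixing by Proposition~\ref{prop:hypo}(i), so $\nu(\Omega) = \nu(\Omega)^2$. All invariant probability measures are therefore equivalent to~$\nu$. Since distinct ergodic measures are mutually singular, there is only one. The Birkhoff theorem gives convergence of time averages for almost every initial condition, and hence for every one because transition densities exist.

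To estimate~$f$, note that
\[
\cL^*(f - \psi_R) = -\kappa\sum_a y_aJ_a\psi_R - J_R^*\psi_R .
\]
By~\eqref{eq:J} and~\eqref{eq:GK_bounds}, the right hand side has norm at most $C(\kappa+r)\|R\|_A$ in~$\cV'$. Its average in~$(\tht,p)$ vanishes for every~$y$, because $\mu(J_a\psi_R) = \langle \psi_R,Q_a\rangle = 0$. Proposition~\ref{prop:hypo}(ii) gives $\|f - \psi_R\|_\cV \leq C(1+r/\kappa)\|R\|_A$. Since $r \leq \sqrt{c}\,\kappa$, we obtain $\|f\|_\cV \leq C\|R\|_A$.

(ii) Lemma~\ref{lem:moments} with $q=0$ now yields
\[
\|\rho(f) - \psi_R\|_\cV + \|Z\|_\infty \leq C(r+\kappa^2)\|R\|_A .
\]
The mean friction is $P_AA + Z$, and $\mathcal{B}(\phi) = \langle\phi,\rho(f)\rangle$. By~\eqref{eq:duality} and the orthogonality of~$R$ to~$\sS$, we have $\langle\phi,\psi_R\rangle = \langle R,G_\phi - P_AG_\phi\rangle_A$, which gives~\eqref{eq:main}.

(iii) Since $\cL y_a = \kappa Q_a$, it holds $\langle Sp,\nabla_ph\rangle = \langle Q_S,h\rangle = 0$ for all $S\in\sS$. The equality in~\eqref{eq:energy} then gives, for all $S \in \sS$,
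\[
\gamma\|\nabla_ph\|^2 \leq \langle (A-S)p,\nabla_ph\rangle + \langle Rpf,\nabla_ph\rangle .
\]
With~\eqref{eq:weights}, \eqref{eq:R} and item~(i), we deduce $\gamma\|\nabla_ph\| \leq (1+Cr)\dist(A,\sS)$. Next, by~\eqref{eq:virial},
\[
\cL(u_\phi + v_\phi\cdot p) = Q_{G_\phi} - \phi + \pi(\phi) + p\cdot\Big(R - \kappa\sum_ay_aB_a\Big)v_\phi .
\]
This function has average~0 under~$h\nu$. Therefore, for all $S \in \sS$,
\[
\mathcal{B}(\phi) = \Big\langle (G_\phi - S)p + Rv_\phi - \kappa\sum_ay_aB_av_\phi,\ \nabla_ph \Big\rangle .
\]
The $K+2$ terms in the first argument are orthogonal in~$L^2(\nu)$, and~\eqref{eq:explicit} follows from the Cauchy--Schwarz inequality.
\end{proof}

We now return to the diffusion matrix~\eqref{eq:A}, and define
\begin{equation}
\label{eq:beta}
\beta(\Sigma,\phi) = \frac12\left\langle \Sigma - P_\gamma\Sigma,\ \nabla^2U_\phi - P_\gamma\nabla^2U_\phi\right\rangle_\gamma .
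\end{equation}

\begin{corollary}
\label{cor:delta}
Let~$A$ be given by~\eqref{eq:A}, where $0<\delta \leq 1$ and~$\Sigma$ is smooth, positive semidefinite and bounded together with its gradient. Suppose that~$\sS$ is periodic, of finite type, and contains~$\Id$. There are $c,C>0$, independent of~$\delta$, such that for $\eta_0 \leq \eta \leq c\delta^{-2}$ and $\phi\in L^2(\pi)$,
\[
|\mathcal{B}(\phi) - \delta\beta(\Sigma,\phi)| \leq C\delta\left(\delta + \frac1\eta\right)\dist(\Sigma,\sS)\|\phi\| .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:R}, $r \leq C\delta$ and $\|R\|_A \leq C\delta\dist(\Sigma,\sS)$. In view of~\eqref{eq:main}, it suffices to show that
\begin{equation}
\label{eq:A_to_gamma}
|\langle\phi,\psi_R\rangle - \delta\beta(\Sigma,\phi)| \leq C\delta^2\dist(\Sigma,\sS)\|\phi\| .
\end{equation}
Let $M = \Sigma - P_\gamma\Sigma$, so that $\|M\| \leq C\dist(\Sigma,\sS)$ and $R = \frac\delta2(M - P_AM)$. Denote by~$\psi_M^\gamma$ the analogue of~$\psi_M$ for the friction~$\gamma\Id$. Then
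\[
\cL_A^*(\psi_M - \psi_M^\gamma) = \frac\delta2\nabla_p^*\Sigma\nabla_p\psi_M^\gamma,
\]
and $\|\psi_M - \psi_M^\gamma\| \leq C\delta\|M\|$ by Lemma~\ref{lem:Langevin}. Since $\langle\psi_M^\gamma,Q_a\rangle = 0$ for all~$a$, this also gives $\|P_AM\|_A \leq C\delta\|M\|$. Hence $\|\psi_R - \frac\delta2\psi_M^\gamma\| \leq C\delta^2\|M\|$. Finally $\langle\phi,\psi_M^\gamma\rangle = 2\beta(\Sigma,\phi)$ by~\eqref{eq:duality}.
\end{proof}

\subsection{Bases without regularity}
\label{sec:rough}

The numerical experiments of~\cite{SS} use indicator functions and piecewise polynomials, which are not of finite type. For such bases, the same leading term describes averages over finite times.

\begin{theorem}
\label{th:rough}
Suppose only that Assumptions~\ref{ass:A} and~\ref{ass:B} hold. There are $c,C>0$ such that, if $r \leq c$ and the initial law of~\eqref{eq:eAdL} is~$h_0\nu$ with $h_0\in L^2(\nu)$, then for all $T\geq1$ and $\phi\in L^2(\pi)$,
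\begin{multline*}
\left| \frac1T\int_0^T\E[\phi(\tht_t)]\,dt - \pi(\phi) - \big\langle A - P_AA,\ G_\phi - P_AG_\phi\big\rangle_A \right| \\
\leq C\rme^{Cr^2T}\left(r^2 + \frac1\eta + \frac{\sqrt\eta}{T}\right)\|h_0\|\,\|\phi\| .
\end{multline*}
\end{theorem}

As an example, let~$A$ be as in Corollary~\ref{cor:delta} and suppose that $\Id\in\sS$. Draw $(\tht_0,p_0)$ from a fixed law with a density in~$L^2(\mu)$. Independently, draw the initial friction from the Gaussian law with covariance~$\eta^{-1}\mathrm{I}_K$ centered at the coordinates of~$\gamma\Id$. Then $\|h_0\| \leq C\rme^{C\eta\delta^2}$. The proof of~\eqref{eq:A_to_gamma} uses no regularity of the basis. For $\eta = \delta^{-4/3}$ and $T = \delta^{-2}$, the bias of the time average is therefore $\delta\beta(\Sigma,\phi) + \mathcal{O}(\delta^{4/3})$.

\begin{proof}
Suppose first that~$\sS$ is of finite type. Let $h_t = \rme^{t\cL^*}h_0$ and $1+f = T^{-1}\int_0^Th_t\,dt$, so that $\cL^*(1+f) = q$ with $q = (h_T-h_0)/T$. By~\eqref{eq:energy}, $\|h_t\| \leq \rme^{Cr^2t}\|h_0\|$. Applying~\eqref{eq:energy} also to~$1+f$, we find
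\[
\|f\|_\cV + T\|q\| \leq C\rme^{Cr^2T}\|h_0\| .
\]
The result follows from Lemma~\ref{lem:moments} and~\eqref{eq:duality}, since $\|R\|_A \leq Cr$ and $\|h_0\| \geq 1$. The constants depend on the basis only as described in Lemma~\ref{lem:moments}.

In the general case, set $B_a^j = \rme^{\Delta/j}B_a$, where $\rme^{t\Delta}$ is the heat semigroup on~$\Theta$. These fields are real analytic, uniformly bounded, and converge to~$B_a$ almost everywhere. Their Gram matrices converge. For large~$j$ they thus span a space of finite type, for which the estimate holds with constants independent of~$j$. The coordinates~$\xi^{\star,j}$ of the projection of~$A$ converge to~$\xi^\star$, and the residual is
\[
R^j = \big(A - \rme^{\Delta/j}A\big) + \rme^{\Delta/j}R + \sum_a\big(\xi_a^\star - \xi_a^{\star,j}\big)B_a^j .
\]
Since~$A$ is Lipschitz, $\limsup_j\|R^j\|_\infty \leq r$. Moreover $R^j \to R$ almost everywhere and in~$L^2(\pi)$, so the leading terms $\langle R^j,G_\phi\rangle_A$ converge.

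Start all these dynamics from~$h_0\nu$ in the variables $(\tht,p,y)$. The laws of $(\tht_t,p_t)_{t\leq T}$ converge in total variation, as shown in Appendix~\ref{app:semigroup}. The estimate therefore passes to the limit for bounded~$\phi$. It extends to $\phi \in L^2(\pi)$ by monotone convergence, applied to the positive and negative parts.
\end{proof}

\section{Choice of the basis functions}
\label{sec:basis}

We now study the coefficient~\eqref{eq:beta} as a function of the space $\sS\ni\Id$. Section~\ref{sec:Gaussian} identifies the observables for which it vanishes, and Section~\ref{sec:rates} gives its optimal decay in~$K$. In this section, constants do not depend on~$\sS$.

\subsection{Observables without first order bias}
\label{sec:Gaussian}

The Cauchy--Schwarz inequality and~\eqref{eq:GK_bounds} give
\begin{equation}
\label{eq:product}
|\beta(\Sigma,\phi)| \leq \frac12\min_{S\in\sS}\|\Sigma - S\|_\gamma\,\min_{S\in\sS}\|\nabla^2U_\phi - S\|_\gamma \leq \frac{1}{2\gamma}\dist(\Sigma,\sS)\dist(\nabla^2U_\phi,\sS).
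\end{equation}
The first inequality is sharp for each~$\phi$. Indeed, one can approximate $\nabla^2U_\phi$ in~$L^2(\pi)$ by smooth compactly supported fields, and make these positive by adding multiples of~$\Id$, which changes neither side. In particular, $\beta(\Sigma,\phi) = 0$ for every admissible~$\Sigma$ if and only if $\nabla^2U_\phi\in\sS$.

Consider for instance a Gaussian posterior and AdL with a full friction matrix. If~$\phi$ is a polynomial of degree at most~2, so is~$U_\phi$, and its Hessian is constant. By Corollary~\ref{cor:delta}, for $\delta^{-1} \leq \eta \leq c\delta^{-2}$ the posterior mean and covariance have a bias of order~$\delta^2$, even when~$\Sigma$ is far from constant. The estimate~\eqref{eq:old} gives only order~$\delta$ in this situation.

\subsection{Optimal rates on the torus}
\label{sec:rates}

Let $\Theta = \T^d$ with an arbitrary smooth potential~$V$. The next lemma is proved in Appendix~\ref{app:averaging}.

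\begin{lemma}
\label{lem:half}
There are $c,C>0$, depending only on~$V$ and~$\gamma$, such that $\|M\|_\gamma \leq C\|M\|_{H^{-1/2}}$ for every symmetric matrix field $M\in L^2$, and $\|\nabla^2U\|_\gamma \geq c\|\nabla^2U\|_{H^{-1/2}}$ for every real trigonometric polynomial~$U$.
\end{lemma}

Let $|F|_s^2 = \sum_{k\neq0}|k|^{2s}|\widehat F_k|^2$. For $s,s'\geq0$, the worst case coefficient is
\[
\mathcal{E}_{s,s'}(\sS) = \sup\Big\{ |\beta(\Sigma,\phi)| \ : \ \Sigma \text{ smooth and positive semidefinite},\ |\Sigma|_s\leq1,\ |\phi|_{s'}\leq1 \Big\}.
\]

\begin{theorem}
\label{th:rate}
Fix $s,s'\geq0$. Every space $\sS\ni\Id$ of dimension~$K$ satisfies
\[
\mathcal{E}_{s,s'}(\sS) \geq cK^{-(s+s'+1)/d}.
\]
Conversely, let~$\sS$ be the space of symmetric matrix fields whose entries are trigonometric polynomials of degree at most~$m$ in each variable, or piecewise polynomials of a fixed degree at least $\max(s,s')-1$ on a uniform grid of~$m^d$ cubes. Then
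\[
\mathcal{E}_{s,s'}(\sS) \leq CK^{-(s+s'+1)/d}.
\]
\end{theorem}

For these spaces, \eqref{eq:old} gives the rate~$K^{-s/d}$. A factor~$K^{-1/d}$ is thus gained even for observables that are merely square integrable. Piecewise constant frictions with $s=s'=1$ lead to~$m^{-3}$ instead of~$m^{-1}$.

\begin{proof}
For the two families of spaces, $K$ is of order~$m^d$. Let~$\mathsf{P}$ be the orthogonal projector onto~$\sS$ in~$L^2(d\tht)$. It satisfies the standard bound $\|M - \mathsf{P}M\|_{L^2} \leq Cm^{-\sigma}|M|_\sigma$ for $\sigma\in\{1/2,s,s'\}$. By duality, $\|M - \mathsf{P}M\|_{H^{-1/2}} \leq Cm^{-\sigma-1/2}|M|_\sigma$. Elliptic regularity gives $|\nabla^2U_\phi|_{s'} \leq C|\phi|_{s'}$. The upper bound then follows from~\eqref{eq:product} and Lemma~\ref{lem:half}.

For the lower bound, choose an integer $1\leq m \leq CK^{1/d}$ such that the real trigonometric polynomials with frequencies $m \leq |k| \leq 2m$ form a space of dimension larger than~$K$. This space contains some~$U$ with $P_\gamma\nabla^2U = 0$ and $\|\nabla^2U\|_{L^2} = 1$. Take $\phi = \nabla_\tht^*\nabla_\tht U$ and $\Sigma = \nabla^2U + \lambda\Id$, with~$\lambda$ large enough for~$\Sigma$ to be positive. Then $|\Sigma|_s \leq Cm^s$ and $|\phi|_{s'} \leq Cm^{s'}$, while $2\beta(\Sigma,\phi) = \|\nabla^2U\|_\gamma^2 \geq c/m$ by Lemma~\ref{lem:half}. We conclude by bilinearity.
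\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

With a slow feedback, eAdL acts as a Galerkin method for the Green--Kubo scalar product. A basis should therefore be judged by how well it represents the fields~$G_\phi$ of the observables of interest, as well as the covariance of the noise. Fine oscillations of the covariance matter less than~\eqref{eq:old} suggests. The full gain requires a large value of~$\eta$, and the bound of Proposition~\ref{prop:hypo} on the relaxation time grows linearly in~$\eta$.

Several questions remain. The remainders in Theorems~\ref{th:main} and~\ref{th:rough} have constants depending on the basis, so Theorem~\ref{th:rate} describes the leading coefficient and not the limit $K\to+\infty$ at fixed~$\delta$. Our proof of the existence of an invariant measure does not cover discontinuous bases, unbounded covariances or large values of~$\eta r^2$. Finally, transferring~\eqref{eq:new} to the splitting schemes of~\cite{SS} would require stability and regularity estimates for these schemes.

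\appendix

\section{Technical estimates}
\label{app}

We write $\cA = \cLham + \kappa\cLNH$, so that
\[
\cL^*f = -\cA f + \nabla_p^*(Rpf - A\nabla_pf).
\]
Set $b_{ij} = ([B_a]_{ij})_{1\leq a\leq K}$ and $D_{ij} = \kappa\, b_{ij}(\tht)\cdot\nabla_y$. The space~$\sS$ is of finite type exactly when the vectors $\partial^\alpha b_{ij}(\tht)$, over all $\alpha,i,j$, span~$\R^K$ at every~$\tht$. Since $D_{ij} + D_{ij}^* = \kappa\, b_{ij}\cdot y$,
\begin{equation}
\label{eq:cA}
\cA = p\cdot\nabla_\tht - \nabla V\cdot\nabla_p + \sum_{i,j}\Big( [pp^T-\Id]_{ij}D_{ij} - (D_{ij}+D_{ij}^*)\,p_j\partial_{p_i} \Big).
\end{equation}
In Appendices~\ref{app:semigroup} to~\ref{app:hypo}, the orthogonality of~$R$ to~$\sS$ is not used, so the arguments also apply with~$R$ replaced by~0.

\subsection{Well-posedness and proof of Lemma~\ref{lem:semigroup}}
\label{app:semigroup}

\paragraph{Weak solutions.}
Let $\cK = 1+|\tht|^2+|p|^2+|y|^2$, omitting~$|\tht|^2$ on the torus. The cubic terms cancel in $\cLNH\cK = -2\sum_ay_a\Tr B_a$. Hence $|\cA\cK| + |J_R\cK| + |\cL\cK| \leq C\cK$.

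Given~$y_0$, the variable~$y_t$ is an integral functional of the past of~$(\tht,p)$. The pair $(\tht,p)$ solves~\eqref{eq:Langevin} with the additional drift $\zeta_t = (R - \kappa\sum_ay_{a,t}B_a)(\tht_t)p_t$ on the momentum. The Girsanov theorem gives existence and uniqueness in law up to the exit time of any sublevel set of~$\cK$, and $\cL\cK \leq C\cK$ rules out explosion. The Girsanov density with respect to~\eqref{eq:Langevin} on~$[0,T]$ is therefore positive and has expectation~1.

Consider the approximations in the proof of Theorem~\ref{th:rough}. Under~\eqref{eq:Langevin}, the variable~$\tht_t$ has a density. By dominated convergence, $\int_0^T|\zeta_t^j - \zeta_t|^2\,dt\to0$ almost surely. The Girsanov densities thus converge in probability, and in~$L^1$ by Scheff\'e's lemma. This is the convergence in total variation used there.

\paragraph{Hypoellipticity.}
Suppose that~$\sS$ is of finite type, and let~$X_0$ be the drift vector field. Consider the $C^\infty$-module generated by the noise fields and their iterated brackets with each other and with~$X_0$. It contains the fields~$\partial_{p_i}$, since~$A$ is invertible, and hence $[\partial_{p_i},[\partial_{p_j},X_0]] = 2D_{ij}$. Modulo these fields, $[\partial_{p_i},X_0] = \partial_{\tht_i}$. Further brackets with the fields~$\partial_{\tht_i}$ give $\partial^\alpha b_{ij}\cdot\nabla_y$, so the module spans the tangent space at every point. By H\"ormander's theorem~\cite{Hormander}, $\lambda-\cL$ and $\lambda-\cL^*$ are hypoelliptic. Moreover, the process has smooth transition densities solving the Kolmogorov equations~\cite{IK}.

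\paragraph{The semigroups.}
We follow the cutoff argument of~\cite[Chapter~5]{HN}. For $f\in C_c^\infty$, \eqref{eq:energy} follows from~\eqref{eq:weights}, and $\langle f,\cL f\rangle = \langle f,\cL^*f\rangle$. Let $\mathcal{M}$ be~$\cL$ or~$\cL^*$, and suppose that $f\in L^2(\nu)$ solves $\mathcal{M}f = \lambda f$ in the sense of distributions, with $\lambda>Cr^2$. Then~$f$ is smooth. Let $\chi_L = \chi(\cK/L)$, where $\chi\in C_c^\infty(\R)$ equals~1 on~$[0,1]$. We have
\[
\lambda\|\chi_Lf\|^2 = \langle\chi_Lf,\mathcal{M}(\chi_Lf)\rangle + \int f^2\left( |A^{1/2}\nabla_p\chi_L|^2 \pm \chi_L(\cA+J_R)\chi_L \right)d\nu ,
\]
where the sign depends on~$\mathcal{M}$. The function in parentheses is bounded uniformly in~$L$ and vanishes on $\{\cK\leq L\}$. Letting $L\to+\infty$ gives $f=0$.

By the Lumer--Phillips theorem, the closures of~$\cL$ and~$\cL^*$ on~$C_c^\infty$ both generate semigroups. The injectivity just proved shows that their domains are the maximal ones, so they are adjoint to each other. Then~\eqref{eq:energy} extends to the domain by density. For $g\in C_c^\infty$, the probabilistic resolvent of~$g$ is a bounded solution of $(\lambda-\cL)F = g$. It therefore coincides with the resolvent in~$L^2(\nu)$, which identifies~$\rme^{t\cL}$ with the Markov semigroup. The same proof applies to~$\cL_A$ on~$L^2(\mu)$. \qed

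\subsection{Estimates on the macroscopic operator}
\label{app:macro}

For a function $w(\tht,y)$, formula~\eqref{eq:cA} gives $\Pi\cA w = 0$ and
\[
-\Pi\cA^2w = \cH w, \qquad \cH = \nabla_\tht^*\nabla_\tht + 2\sum_{i,j}D_{ij}^*D_{ij} .
\]
This operator is not elliptic when $K>d(d+1)/2$. Decompose~$w$ into Hermite polynomials in~$y$. On the component of degree~$l$, the operator~$D_{ij}$ lowers the degree by one and has norm at most~$C\kappa\sqrt l$, while $D_{ij}^*$ raises it by one and has norm at most $C\kappa\sqrt{l+1}$. Hence~$\cH$ preserves the degree, and on each component it is a bounded perturbation of $\nabla_\tht^*\nabla_\tht$. It is thus essentially self-adjoint on the space~$\mathscr{C}$ of polynomials in~$y$ with coefficients in~$C_c^\infty(\Theta)$.

\begin{lemma}
\label{lem:macro}
Suppose that~$\sS$ is periodic and of finite type. For all~$w$ in the domain of~$\cH$, uniformly in $\eta\geq\eta_0$,
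\begin{align}
\|w - \pi(w)\| + \kappa\|w - \nu(w)\| &\leq C\|\cH^{1/2}w\|, \label{eq:gap}\\
\|\cA^2w\| &\leq C\big(\|\cH w\| + \|\cH^{1/2}w\|\big). \label{eq:regularity}
\end{align}
\end{lemma}

It matters that no term~$\|w\|$ appears in~\eqref{eq:regularity}, because~\eqref{eq:gap} only provides a spectral gap of order~$\kappa^2$. We use the following result of Rothschild and Stein~\cite[Theorem~16]{RS}. Let $Y_1,\dots,Y_N$ be smooth real vector fields which, with their iterated brackets, span the tangent space everywhere. For each compact set, there is a constant~$C$ such that all smooth functions~$\Phi$ supported in this set satisfy
\begin{equation}
\label{eq:RS}
\sum_{i,j}\|Y_iY_j\Phi\|_{L^2} \leq C\Big( \Big\|\sum_iY_i^2\Phi\Big\|_{L^2} + \|\Phi\|_{L^2} \Big).
\end{equation}
The passage from such an estimate to a Schr\"odinger type operator by adding variables is in the spirit of~\cite{HNo}.

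\begin{proof}
\emph{Step 1: spectral gap.} The Poincar\'e inequality gives $\|w - \pi(w)\| \leq C\|\nabla_\tht w\|$. Let~$w$ have degree~$l$. By the linear independence of the basis in~$L^2(\pi)$,
\[
c\kappa^2l\|\pi(w)\|^2 \leq \sum_{i,j}\|D_{ij}\pi(w)\|^2 \leq 2\sum_{i,j}\|D_{ij}w\|^2 + C\kappa^2l\|\nabla_\tht w\|^2 .
\]
For a general~$w$ with components~$w_l$, we deduce
\begin{equation}
\label{eq:chaos}
\|w - \pi(w)\|^2 + \sum_{l\geq0}\min(1,\kappa^2l)\|\pi(w_l)\|^2 \leq C\|\cH^{1/2}w\|^2,
\end{equation}
which implies~\eqref{eq:gap}.

\emph{Step 2: an estimate without the weight~$\rme^{-V}$.} Let~$\mathcal{X}$ be the family of operators $\partial_{\tht_k}$, $D_{ij}$ and~$D_{ij}^*$, and let~$\|\cdot\|_0$ be the norm of $L^2(d\tht\otimes\rho)$. We claim that, for $w\in\mathscr{C}$,
\begin{equation}
\label{eq:flat}
\sum_{X,X'\in\mathcal{X}}\|XX'w\|_0 \leq C\Big( \Big\|\Big(-\Delta_\tht + 2\sum_{i,j}D_{ij}^*D_{ij}\Big)w\Big\|_0 + \|w\|_0 \Big).
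\end{equation}
On $\Theta\times\R^K\times\R^K\times\R$, with coordinates $(\tht,x,x',z)$, consider the vector fields
\[
\partial_{\tht_k}, \qquad \sqrt2\,b_{ij}(\tht)\cdot\nabla_x, \qquad \sqrt2\,b_{ij}(\tht)\cdot(\nabla_{x'} + x\partial_z),
\]
denoted by $Y_1,\dots,Y_N$. They do not depend on~$\kappa$. Brackets with the fields~$\partial_{\tht_k}$ replace~$b_{ij}$ by its derivatives, and brackets between the last two types then give~$\partial_z$. The finite type condition thus ensures that~\eqref{eq:RS} applies.

These fields and the Lebesgue measure are invariant under the lattice translations in~$\tht$ and under the maps
\[
(x,x',z)\mapsto(x+\bar x,\ x'+\bar x',\ z+\bar z+\bar x\cdot x'), \qquad (\bar x,\bar x',\bar z)\in\mathbb{Z}^{2K+1}.
\]
The resulting discrete group acts properly with a compact quotient. Take a partition of unity formed by the translates of one function in~$C_c^\infty$, and sum the squares of the local estimates. This gives~\eqref{eq:RS} for all $\Phi\in C_c^\infty$ with a single constant, up to additional terms~$\|Y_i\Phi\|_{L^2}$ on the right hand side. These terms are controlled by the other two, because the fields are divergence free and hence $\sum_i\|Y_i\Phi\|_{L^2}^2 = -\int\overline{\Phi}\sum_iY_i^2\Phi$.

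Apply this estimate to $\Phi = F(\tht,x)\rme^{\mathrm{i}\lambda z}\chi(x'/L,z/L)$, with $F,\chi\in C_c^\infty$ and $\lambda = \kappa^2/2$. Divide by $L^{(K+1)/2}$ and let $L\to+\infty$. We obtain~\eqref{eq:RS} for~$F$, with the fields of the third type replaced by the multiplications by $\mathrm{i}\sqrt2\lambda\, b_{ij}\cdot x$. By density, $F$ may be a Schwartz function of~$x$.

The map $w\mapsto F = \rme^{-\kappa^2|x|^2/4}w(\tht,\kappa x)$ is a multiple of an isometry from $L^2(d\tht\otimes\rho)$ to $L^2(d\tht\,dx)$. It turns~$D_{ij}$ and~$D_{ij}^*$ into $b_{ij}\cdot(\nabla_x+\lambda x)$ and $b_{ij}\cdot(-\nabla_x+\lambda x)$. It therefore turns $D_{ij}^*D_{ij}$ into
\[
-(b_{ij}\cdot\nabla_x)^2 + \lambda^2(b_{ij}\cdot x)^2 - \lambda|b_{ij}|^2 .
\]
The last term is bounded uniformly in $\eta\geq\eta_0$, and~\eqref{eq:flat} follows.

\emph{Step 3: restoring the weight.} The function~$\omega$ is Lipschitz and commutes with~$D_{ij}$. For $w\in\mathscr{C}$,
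\[
\langle\omega w,\cH(\omega w)\rangle = \langle\omega^2w,\cH w\rangle + \big\||\nabla\omega|w\big\|^2 .
\]
Using~\eqref{eq:weights}, the relation $[D_{ij},D_{ij}^*] = \kappa^2|b_{ij}|^2$ and $\omega\geq1$, we get
\[
\|\omega^2w\|^2 + \sum_{X\in\mathcal{X}}\|\omega Xw\|^2 \leq C\big(\|\omega w\|^2 + \langle\omega w,\cH(\omega w)\rangle\big) \leq C\|\omega^2w\|\big(\|\cH w\|+\|w\|\big).
\]
Thus $\|\omega^2w\|$ and $\|\omega Xw\|$ are bounded by $C(\|\cH w\|+\|w\|)$. Now apply~\eqref{eq:flat} to $\rme^{-V/2}w$. The terms in which a derivative falls on~$\rme^{-V/2}$ are bounded pointwise by $C\rme^{-V/2}(\omega^2|w| + \omega\sum_X|Xw|)$. Hence
\begin{equation}
\label{eq:inhomogeneous}
\sum_{X,X'\in\mathcal{X}}\|XX'w\| \leq C\big(\|\cH w\|+\|w\|\big).
\end{equation}
This extends by density to the domain of~$\cH$.

\emph{Step 4: removing the term~$\|w\|$.} Let~$\mathcal{X}'$ be the subfamily formed by the operators~$\partial_{\tht_k}$ and~$D_{ij}$, and set $w' = \sum_{l\leq\kappa^{-2}}\pi(w_l)$. By~\eqref{eq:chaos},
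\[
\|w-w'\| + \kappa\|\nabla_yw'\| \leq C\|\cH^{1/2}w\| .
\]
The function~$w'$ does not depend on~$\tht$, and $D_{ij},D_{ij}^*$ are uniformly bounded on degrees $l\leq\kappa^{-2}$. Since the functions~$\nabla b_{ij}$ are bounded, $\|XX'w'\| + \|\cH w'\| \leq C\kappa\|\nabla_yw'\|$ for $X\in\mathcal{X}$ and $X'\in\mathcal{X}'$. Applying~\eqref{eq:inhomogeneous} to $w-w'$, we find
\[
\|XX'w\| \leq C\big(\|\cH w\|+\|\cH^{1/2}w\|\big), \qquad X\in\mathcal{X},\ X'\in\mathcal{X}'.
\]
By~\eqref{eq:weights}, the same bound holds for $\|\omega X'w\|$. In view of~\eqref{eq:cA}, $\cA^2w$ is a polynomial in~$p$ whose coefficients are linear combinations of the functions $XX'w$ and $(\partial_kV)X'w$, with $X\in\mathcal{X}$ and $X'\in\mathcal{X}'$. This proves~\eqref{eq:regularity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hypo} and Lemma~\ref{lem:Langevin}}
\label{app:hypo}

For $f\in L^2(\nu)$, define
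\[
w = (1+\cH)^{-1}\Pi f, \qquad \cT f = \cA w, \qquad \cD(f) = \|\cH w\|^2 + \|\cH^{1/2}w\|^2 = \langle\cH w,\Pi f\rangle .
\]
Then $\Pi\cT = 0$ and $\|\cT f\| = \|\cH^{1/2}w\| \leq \|\Pi f\|/2$. As~$\cT f$ is a polynomial of degree at most~2 in~$p$, we also have $\|\cT f\|_\cV^2 \leq 3\cD(f)$. Let $\mathcal{I}(f) = \|\nabla_pf\|^2 + \cD(f)$. Since $\Pi f = w + \cH w$, the estimate~\eqref{eq:gap} shows that, when~$f$ has average~0,
\begin{equation}
\label{eq:dissipation}
\|f - \mu(f)\|_\cV^2 + \kappa^2\|f\|^2 \leq C\mathcal{I}(f).
\end{equation}
Following~\cite{DMS}, consider for $0<\vartheta\leq1/2$ the equivalent scalar product
\[
\langle\!\langle f,g\rangle\!\rangle = \langle f,g\rangle + \vartheta\langle\cT f,g\rangle + \vartheta\langle\cT g,f\rangle .
\]

Let $f\in C_c^\infty$ and $j = Rpf - A\nabla_pf$. By~\eqref{eq:regularity},
\[
\begin{aligned}
\langle\cT f,\cL^*f\rangle &= \langle\cA^2w,\Pi f\rangle + \langle\cA^2w,(1-\Pi)f\rangle + \langle\nabla_p\cT f,j\rangle \\
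&\leq -\cD(f) + C\cD(f)^{1/2}\big(\|\nabla_pf\| + \|Rpf\|\big).
\end{aligned}
\]
Since $\Pi\nabla_p^* = 0$, we have $\cT\cL^*f = \cA\Pi(1+\cH)^{-1}(\cA\Pi)^*f$. This operator is a symmetric contraction vanishing on the range of~$\Pi$, so $\langle\cT\cL^*f,f\rangle \leq \|\nabla_pf\|^2$. Moreover $\|Rpf\| \leq Cr\|f\|_\cV$. We combine these bounds with~\eqref{eq:energy}, and fix~$\vartheta$ small enough, independently of~$\eta$. For~$r$ small, this gives
\[
\langle\!\langle f,\cL^*f\rangle\!\rangle \leq -c\,\mathcal{I}(f) + Cr^2\|f\|^2 ,
\]
which extends by density to the domain of~$\cL^*$. If~$f$ has average~0 and $r^2/\kappa^2 = \eta r^2$ is small enough, \eqref{eq:dissipation} absorbs the last term:
\begin{equation}
\label{eq:coercive}
\langle\!\langle f,\cL^*f\rangle\!\rangle \leq -c\,\mathcal{I}(f).
\end{equation}
The semigroup preserves averages, so item~(i) follows from~\eqref{eq:dissipation}, \eqref{eq:coercive} and the Gronwall lemma.

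For item~(ii), suppose first that $g\in L^2(\nu)$. Since $\mu(g) = 0$,
\[
|\langle\!\langle f,g\rangle\!\rangle| \leq |\langle f-\mu(f),g\rangle| + \|\cT f\|_\cV\|g\|_{\cV'} + \|\Pi g\|\,\|(1-\Pi)f\| \leq C\mathcal{I}(f)^{1/2}\|g\|_{\cV'},
\]
and we conclude with~\eqref{eq:coercive} and~\eqref{eq:dissipation}. For a general~$g$, truncate its Hermite expansion in~$p$. The truncations lie in~$L^2(\nu)$, have average~0 in~$(\tht,p)$, and converge to~$g$ in~$\cV'$. The corresponding solutions converge in~$\cV$ to a function~$\widetilde f$ with average~0, which satisfies the estimate and $\cL^*\widetilde f = g$. Then $f-\widetilde f$ belongs to the maximal domain and to the kernel of~$\cL^*$, so it vanishes by item~(i).

Lemma~\ref{lem:Langevin} is obtained by the same argument, with $R=0$, $\kappa=1$ and no variable~$y$. In that case~\eqref{eq:gap} is the Poincar\'e inequality, and~\eqref{eq:regularity} follows from~\eqref{eq:weights} and $\|\cH w\|^2 = \|\nabla^2w\|^2 + \langle\nabla^2V\nabla w,\nabla w\rangle$. The identity $\mu(g) = 0$ is obtained by letting $L\to+\infty$ in $\langle g,\chi_L\rangle = \langle f,\cL_A\chi_L\rangle$. \qed

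\subsection{Proof of Lemma~\ref{lem:half}}
\label{app:averaging}

On the torus, replacing~$\pi$ by the Lebesgue measure changes the norms of~$\cV$ and~$\cV'$ into equivalent ones. Let~$g$ and~$g'$ be the even and odd parts in~$p$ of~$\psi_M$, for $A = \gamma\Id$. The odd part of the equation defining~$\psi_M$ is
\[
p\cdot\nabla_\tht g = \nabla V\cdot\nabla_pg - \gamma\nabla_p^*\nabla_pg' .
\]
With~\eqref{eq:GK_bounds}, we obtain
\begin{equation}
\label{eq:even}
\|M\|_\gamma^2 = \langle Q_M,g\rangle, \qquad \|g\|_\cV + \|p\cdot\nabla_\tht g\|_{\cV'} \leq C\|M\|_\gamma .
\end{equation}

\paragraph{Upper bound.}
We use a velocity averaging argument of the kind introduced in~\cite{GLPS}; see~\cite{Bouchut} for the role of regularity in the velocity. Let~$q(p)$ be an entry of $pp^T-\Id$, and fix $\chi\in C_c^\infty(\R)$ with $\chi'=1$ near~0. For $k\in\mathbb{Z}^d\setminus\{0\}$, set $p_k = p\cdot k/|k|$ and $\ell = |k|^{-1/3}$. The Fourier coefficient~$\widehat g_k(p)$ satisfies
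\[
\int q\,\widehat g_k\,d\tau = \int q\,\chi'(p_k/\ell)\,\widehat g_k\,d\tau + \frac{1}{|k|}\int q\,\frac{1-\chi'(p_k/\ell)}{p_k}\,(k\cdot p)\,\widehat g_k\,d\tau .
\]
In the first term, integrate by parts in the direction~$k$. This produces a factor~$\ell$ and an integral over a slab of width of order~$\ell$, so the term is bounded by $C\ell^{3/2}\|\widehat g_k\|_{H^1(\tau)}$. In the second term, the function $q(1-\chi'(p_k/\ell))/p_k$ has norm at most~$C\ell^{-3/2}$ in~$H^1(\tau)$. Therefore
\[
|k|^{1/2}\left|\int q\,\widehat g_k\,d\tau\right| \leq C\left(\|\widehat g_k\|_{H^1(\tau)} + \|(k\cdot p)\widehat g_k\|_{H^{-1}(\tau)}\right).
\]
Summing squares, the field $\Pi[(pp^T-\Id)g]$ has norm at most $C\|M\|_\gamma$ in~$H^{1/2}$. Multiplication by~$\rme^{-V}$ is bounded on~$H^{1/2}$, so~\eqref{eq:even} gives $\|M\|_\gamma^2 \leq C\|M\|_{H^{-1/2}}\|M\|_\gamma$.

\paragraph{Lower bound.}
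Let $M = \nabla^2U$, and suppose first that $V=0$. Then~$p_t$ is a stationary Ornstein--Uhlenbeck process and the Fourier modes decouple. By rotation invariance,
\[
\|M\|_\gamma^2 = \sum_{k\neq0}|\widehat M_k|^2F(|k|), \qquad F(\lambda) = \int_0^{+\infty}\E\left[(\mathsf{p}_0^2-1)(\mathsf{p}_t^2-1)\rme^{\mathrm{i}\lambda\mathsf{x}_t}\right]dt,
\]
where~$\mathsf{p}_t$ is one component of~$p_t$ and $\mathsf{x}_t = \int_0^t\mathsf{p}_s\,ds$. The variable~$\mathsf{x}_t$ has variance $\sigma_t^2 = 2(\gamma t-1+\rme^{-\gamma t})/\gamma^2$, and covariance $c_t = (1-\rme^{-\gamma t})/\gamma$ with both~$\mathsf{p}_0$ and~$\mathsf{p}_t$. A Gaussian computation gives
\[
F(\lambda) = \int_0^{+\infty}\rme^{-\lambda^2\sigma_t^2/2}\left(2\rme^{-2\gamma t} - 4\lambda^2c_t^2\rme^{-\gamma t} + \lambda^4c_t^4\right)dt .
\]
Set $t = x/\lambda$. For $\lambda\geq1$, we have $\lambda c_t\leq x$ and $\lambda^2\sigma_t^2 \geq c\min(x,x^2)$. By dominated convergence,
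\[
\lim_{\lambda\to+\infty}\lambda F(\lambda) = \int_0^{+\infty}\rme^{-x^2/2}(2-4x^2+x^4)\,dx = \int_0^{+\infty}\rme^{-x^2/2}\,dx>0 .
\]
Each $F(|k|)$ is positive by Lemma~\ref{lem:GK}. Hence $F(|k|) \geq c/|k|$, which is the claim for $V=0$.

For a general~$V$, let~$g^0$ and~$\|M\|_{\gamma,0}$ be the quantities in~\eqref{eq:even} for the zero potential. The function $\Phi = \rme^Vg^0$ is smooth in~$\tht$ with values in~$H^1(\tau)$, so it can be used as a test function in the equation for~$\psi_M$. By~\eqref{eq:even} and~\eqref{eq:weights}, $\|\cL_\gamma\Phi\|_{\cV'} \leq C\|M\|_{\gamma,0}$. Therefore
\[
c\|M\|_{\gamma,0}^2 \leq \langle Q_M,\Phi\rangle = -\langle\psi_M,\cL_\gamma\Phi\rangle \leq C\|M\|_\gamma\|M\|_{\gamma,0},
\]
which concludes the proof. \qed

\end{document}
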